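\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\DeclareMathOperator{\fix}{Fix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\WR}{\mathcal{R}}

\title{Asymptotically Sharp Rates for $p$-Accelerated and Other Multistep
Iterations on Hadamard Manifolds, with an Application to the Heron Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sahu, Sharma and Gautam bounded the residual of the $p$-accelerated normal
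S-iteration for a nonexpansive operator on a Hadamard manifold by
$d(x_1,v)/\sqrt{V_n}$, where $v$ is a fixed point and
$V_n=\sum_{i\le n}\alpha_i(1-\alpha_i)$. We show that, as $V_n\to\infty$, this
bound can be lowered by the factor $\sqrt e$ and no further, uniformly in $p$ and
in the weights. Thus the $p$ extra evaluations per step have no effect on the
leading term of the worst case. The constant is attained asymptotically by
Douglas--Rachford operators of planar Heron problems.

The same law holds for the best residual of any method obtained by repeating a
finite formula in the operator and geodesic averages, provided that the formula is
aperiodic and its weights stay in a compact subset of $(0,1)$. In this generality
$V_n$ is the variance of the number of times the operator is applied along a random
path through the first $n$ steps. This covers the Ishikawa, Noor and S-iterations.
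It also shows that one additional midpoint per step turns $p$-acceleration into an
asymptotic worst-case saving of a factor greater than $p$ over Mann iteration.
\end{abstract}

\noindent\textbf{Keywords:} Fixed point methods, Douglas--Rachford methods,
Worst-case rates, Lower bounds, Hadamard manifolds, Generalized Heron problems

\section{Introduction}

The Douglas--Rachford method minimizes a sum $\phi+\psi$ of convex functions by
seeking a fixed point of the product $T=R_{\lambda\phi}R_{\lambda\psi}$ of their
reflections. Bergmann, Persch and Steidl \cite{BPS} carried it over to Hadamard
manifolds. When $T$ is nonexpansive, its analysis reduces to that of the Mann
iteration \cite{Mann}
\begin{equation}\label{eq:mann}
x_{n+1}=\gamma(x_n,Tx_n;\alpha_n),
\end{equation}
where $\gamma(x,y;\cdot)$ is the geodesic from $x$ to $y$, parametrized on $[0,1]$.

Many variants of \eqref{eq:mann} evaluate $T$ more than once per step. Among them
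are the iterations of Ishikawa \cite{Ishikawa} and Noor \cite{Noor}, the
S-iteration of Agarwal, O'Regan and Sahu \cite{AOS}, and Sahu's $p$-accelerated
normal S-iteration \cite{Sahu}
\begin{equation}\label{eq:pacc}
x_{n+1}=T^p\gamma(x_n,Tx_n;\alpha_n).
\end{equation}
Sahu, Sharma and Gautam \cite{SSG} recently studied \eqref{eq:pacc} on Hadamard
manifolds. For $T$ nonexpansive and $v\in\fix(T)$ they obtained
\begin{equation}\label{eq:ssg}
d(x_n,Tx_n)\le \frac{d(x_1,v)}{\sqrt{V_n}},\qquad
V_n=\sum_{i=1}^n\alpha_i(1-\alpha_i),
\end{equation}
as well as $d(x_n,Tx_n)=o(V_n^{-1/2})$ for each fixed $T$ when $V_n\to\infty$. On
generalized Heron problems, their $p$-accelerated Douglas--Rachford method needed
far fewer iterations than the classical one. Since $p$ does not appear in
\eqref{eq:ssg}, one may ask whether a finer estimate would reveal the acceleration.

Sharp constants are known mainly for \eqref{eq:mann}. In normed spaces, Cominetti,
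Soto and Vaisman \cite{CSV}, extending work of Baillon and Bruck \cite{BB}, proved
the bound $\operatorname{diam}(C)/\sqrt{\pi V_n}$ on a bounded convex domain $C$.
Bravo and Cominetti \cite{BC} showed that its constant is optimal. For rates in
CAT(0) spaces, see Foglia and Colao \cite{FC}. In Hilbert spaces, Gu and Yang
\cite{GY} found the exact worst case for $\alpha_n\equiv1/2$, and Lieder
\cite{Lieder} found it for constant weights $\alpha\ge1/2$. These values are
asymptotic to $d(x_1,v)/\sqrt{eV_n}$. Their proofs use semidefinite certificates
for Gram matrices, and so depend on both the inner product and the particular
iteration.

The purpose of this paper is to determine the asymptotic worst case of
\eqref{eq:pacc}, and of multistep methods in general. Our contributions are the
following.
\begin{itemize}
\item[(i)] The worst-case residual of \eqref{eq:pacc} on Hadamard manifolds is
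$(1+o(1))\,d(x_1,v)/\sqrt{eV_n}$ as $V_n\to\infty$. This is uniform over all
weights and all powers $p$, which may vary with $n$ (Theorems \ref{thm:lower} and
\ref{thm:main}).
\item[(ii)] We attach a variance to every finite formula built from $T$ and
$\gamma$. With $V_n$ the accumulated variance, the same expression gives the worst
case of the best residual for every aperiodic formula with weights in
$[a,b]\subset(0,1)$ (Theorem \ref{thm:main}). Neither hypothesis can be dropped
(Remark \ref{rem:hyp}).
\item[(iii)] With a constant weight, \eqref{eq:pacc} asymptotically needs $p+1$
times as many evaluations as \eqref{eq:mann} in the worst case. Among fixed formulas
with $p+1$ evaluations per step, the supremum of the asymptotic saving over
\eqref{eq:mann} with $\alpha_n\equiv1/2$ is a factor $p+1$. A small change to
\eqref{eq:pacc} comes arbitrarily close to it (Corollary \ref{cor:cost}).
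\item[(iv)] The lower bound already holds for planar Heron problems with one target,
for both the ordinary and the parallel Douglas--Rachford operator
(Example \ref{ex:heron}).
\end{itemize}
To our knowledge, (i) and (ii) are new even in Hilbert spaces, apart from Mann
iteration with a constant weight. Unlike the results of \cite{GY,Lieder}, they are
asymptotic. Inertial methods and anchored methods of Halpern type are outside the
class considered here.

The lower bound comes from a plane rotation, as in \cite{GY}. The main work is to
show that neither nonlinearity nor curvature produces an asymptotically slower
example. We do this by comparing two independent random paths through the iteration.
The idea of reading recursive distance estimates as random walks is due to
\cite{CSV,BC}.

\section{Preliminaries}

We work in a Hadamard space $(X,d)$, that is, a complete CAT(0) space. Examples are
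the nonempty closed geodesically convex subsets of Hadamard manifolds and of Hilbert
spaces. We use the following standard facts \cite{Bacak,BH}. The metric is jointly
geodesically convex, and
\begin{equation}\label{eq:cat}
d^2(\gamma(x,y;\alpha),z)\le(1-\alpha)d^2(x,z)+\alpha d^2(y,z)
-\alpha(1-\alpha)d^2(x,y).
\end{equation}
Proximal operators of proper convex lower semicontinuous functions are
nonexpansive. The projection $P$ onto a nonempty closed convex set is nonexpansive
and satisfies $d^2(x,Px)+d^2(Px,y)\le d^2(x,y)$ for all $y$ in the set. An
ultralimit of pointed Hadamard spaces is a Hadamard space.

Throughout, $T\colon X\to X$ is nonexpansive. For $r>0$ and $\ell\ge0$ put
\[
\chi_r(\ell)=2r\sin\Bigl(\min\Bigl\{\frac{\ell}{2r},\frac\pi2\Bigr\}\Bigr).
\]
This is the longest chord of an arc of length $\ell$ on a circle of radius $r$. It
is nondecreasing in $r$ and in $\ell$, and $1$-Lipschitz in $\ell$.

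\begin{Proposition}\label{pr:chord}
Let $v\in\fix(T)$, $d(x,v)\le r$ and $d(x,Tx)\le u$. Put $r_j=d(T^jx,v)$. Then
\[
d(T^ix,T^jx)\le\chi_r\bigl((j-i)u\bigr)+(r_i-r_j)+2u
\quad\text{for all }0\le i\le j.
\]
\end{Proposition}
\noindent(See Appendix \ref{ap:chord} for the proof.)

\begin{Definition}
\emph{Schemes} are the finite formulas generated by three rules: $I$ is a scheme;
if $B$ is a scheme, so is $TB$; if $B,B'$ are schemes and $\alpha\in(0,1)$, so is
$\gamma(B,B';\alpha)$. They act on $X$ by
\[
Ix=x,\qquad (TB)x=T(Bx),\qquad \gamma(B,B';\alpha)x=\gamma(Bx,B'x;\alpha).
\]
We write $T$ for $TI$. The composition $A\circ B$ is obtained by substituting $B$
for each $I$ in $A$.
\end{Definition}

A scheme $A$ is a rooted tree with leaves $I$, with $T$-vertices having one child,
and with averaging vertices having two. The subtree at a vertex is a
\emph{subscheme}. The tree without its weights is the \emph{shape} of $A$.

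Walk from the root to a leaf, passing from $\gamma(B,B';\alpha)$ to $B$ with
probability $1-\alpha$ and to $B'$ with probability $\alpha$. Let $N_A$ be the
number of $T$-vertices on this path, and let $\mu_A$ and $\sigma_A^2$ be its mean
and variance. If $T$ is linear, then $Ax=\E\,T^{N_A}x$. The possible values of
$N_A$, which depend only on the shape, are the \emph{exponents} of $A$. The
\emph{width} of $A$ is its largest exponent minus its smallest. We call $A$
\emph{aperiodic} if the differences of its exponents have greatest common divisor $1$.

Define the \emph{dissipation} $D_A$ by $D_I=0$, $D_{TB}=D_B$ and
\[
D_{\gamma(B,B';\alpha)}(x)=(1-\alpha)D_B(x)+\alpha D_{B'}(x)
+\alpha(1-\alpha)d^2(Bx,B'x).
\]
The variance obeys the same recursion with $(\mu_B-\mu_{B'})^2$ in place of
$d^2(Bx,B'x)$. Hence
\begin{equation}\label{eq:sums}
D_A(x)=\sum\kappa\, d^2(Bx,B'x),\qquad
\sigma_A^2=\sum\kappa\,(\mu_B-\mu_{B'})^2 .
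\end{equation}
Both sums run over the averaging vertices $\gamma(B,B';\alpha)$ of $A$, and $\kappa$
is $\alpha(1-\alpha)$ times the probability of visiting the vertex. Also,
$N_{A\circ B}$ is the sum of independent copies of $N_A$ and $N_B$, and induction on
$A$ gives $D_{A\circ B}(x)=D_B(x)+D_A(Bx)$.

The next lemma is a version of Chernoff's $\sqrt n$-lemma \cite{Chernoff}, whose
nonlinear form is due to Miyadera and \^Oharu \cite{MO}. Here we keep track of the
dissipation.

\begin{Lemma}\label{lem:chernoff}
Let $x,z\in X$, $\eta=d(x,z)$ and $d(z,Tz)\le w$. For every scheme $A$, we have the
following:
\begin{itemize}
\item[(i)] $d(Ax,z)\le\eta+w\mu_A$.
\item[(ii)] $d^2(Ax,T^kz)+D_A(x)\le\E\,(\eta+w|N_A-k|)^2$ for all integers $k\ge0$.
For $k=\lceil\mu_A\rceil$, the right-hand side is at most $(\eta+w\sigma_A+w)^2$.
\item[(iii)] $d^2(Ax,v)+D_A(x)\le d^2(x,v)$ for all $v\in\fix(T)$.
\end{itemize}
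\end{Lemma}
\begin{proof}
(i) This follows by induction from convexity and $d(TBx,z)\le d(Bx,z)+w$.

(ii) We use induction on $A$, for all $k$ at once. For $A=I$ we have
$d(x,T^kz)\le\eta+kw$. For an average, apply \eqref{eq:cat}. For $A=TB$ and $k\ge1$,
use $d(TBx,T^kz)\le d(Bx,T^{k-1}z)$. For $A=TB$ and $k=0$, part (i) gives
\[
d^2(TBx,z)+D_B(x)\le d^2(Bx,z)+D_B(x)+2w(\eta+w\mu_B)+w^2
\le\E\,(\eta+wN_B+w)^2 .
\]
The last assertion of (ii) follows from Minkowski's inequality.

(iii) Take $z=v$ and $w=0$ in (ii).
\end{proof}

\section{Sharp Worst-Case Rates on Hadamard Manifolds}

We study the following general method.

\begin{Algorithm}\label{alg}
Let $A_1,A_2,\ldots$ be schemes.\\
\textbf{Initialization:} Take any $x_1\in X$.\\
\textbf{Iterative step:} Set $x_{n+1}=A_nx_n$ for $n\in\N$.
\end{Algorithm}

We write
\[
u_n=d(x_n,Tx_n),\qquad D_n=D_{A_n}(x_n),\qquad \sigma_n=\sigma_{A_n},\qquad
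V_n=\sum_{i=1}^n\sigma_i^2 .
\]
The worst-case residual after $n$ steps is
\[
\WR_n=\sup\ \min_{1\le i\le n+1}u_i ,
\]
where the supremum is over all $X$, $T$ and $x_1$ such that $d(x_1,v)\le1$ for some
$v\in\fix(T)$. Other initial distances are covered by rescaling the metric. Our
lower bound lives in the Euclidean plane, so the results are unchanged if $X$ ranges
only over Hadamard manifolds, or only over Hilbert spaces.

We consider two alternative conditions:
\begin{itemize}
\item[(C1)] $A_n=T^{p_n}\gamma(I,T;\alpha_n)$, with arbitrary integers $p_n\ge0$ and
arbitrary $\alpha_n\in(0,1)$.
\item[(C2)] All $A_n$ have the same aperiodic shape, and all their weights lie in an
interval $[a,b]\subset(0,1)$.
\end{itemize}
Under (C1) the width is $1$, $\sigma_n^2=\alpha_n(1-\alpha_n)$ and
$D_n=\sigma_n^2u_n^2$. Moreover, $\{u_n\}$ is then nonincreasing \cite{SSG}: with
$y=\gamma(x_n,Tx_n;\alpha_n)$,
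\[
u_{n+1}\le d(y,Ty)\le d(y,Tx_n)+d(x_n,y)=u_n .
\]
So under (C1), $\WR_n$ is the worst residual of the last iterate.

\begin{Theorem}\label{thm:lower}
Let $A_1,\ldots,A_n$ be any schemes of width at most $W$, where $W\ge1$, and let
$V_n\ge W^2$. Let $T$ be the rotation of $\R^2$ about $0$ through the angle
$\omega=V_n^{-1/2}$, and let $\|x_1\|=1$. Then
\[
\WR_n^2\ \ge\ \min_{1\le i\le n+1}u_i^2\ \ge\
\Bigl(1-\frac{W^2}{3V_n}\Bigr)\frac1{eV_n}.
\]
\end{Theorem}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. Then $A_j$ is multiplication by
$\zeta_j=\E\exp(\mathrm{i}\omega N_{A_j})$. For independent copies $N,N'$ of
$N_{A_j}$,
\[
1\ge|\zeta_j|^2=\E\cos\bigl(\omega(N-N')\bigr)\ge1-s_j,\qquad s_j=\sigma_j^2/V_n .
\]
We have $\sum_js_j=1$ and $s_j\le W^2/(4V_n)\le1/4$. Since $\log(1-s)\ge-s-s^2$ on
$[0,1/4]$, it follows for $i\le n+1$ that
\[
u_i^2\ge(2-2\cos\omega)\prod_{j=1}^n(1-s_j)
\ge\frac1{V_n}\Bigl(1-\frac1{12V_n}\Bigr)\cdot
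\frac1e\Bigl(1-\frac{W^2}{4V_n}\Bigr).
\]
This implies the claim.
\end{proof}

The matching upper bound rests on two estimates of the dissipation. The first bounds
it from below.

\begin{Proposition}\label{pr:block}
Assume (C2) and let $\varepsilon>0$. There is $n_0$, depending only on
$\varepsilon$, $a$, $b$ and the shape, such that every run of Algorithm \ref{alg}
satisfies
\begin{equation}\label{eq:block}
V_n\min_{1\le i\le n+1}u_i^2\le(1+\varepsilon)\sum_{i=1}^nD_i
\quad\text{for all }n\ge n_0 .
\end{equation}
\end{Proposition}
\noindent(See Appendix \ref{ap:block} for the proof.)

\medskip
Under (C1), inequality \eqref{eq:block} holds for all $n$ with $\varepsilon=0$,
because $D_i=\sigma_i^2u_i^2$. The second estimate bounds the dissipation from above
by the mean square of a random chord of a circle.

\begin{Proposition}\label{pr:circle}
Let $A$ be a composition of schemes of width at most $W$, where $W\ge1$, and suppose
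that $V=\sigma_A^2\ge1$. Let $H$ be the difference of two independent copies of
$N_A$. If $v\in\fix(T)$, $r>0$, $d(x,v)\le r$ and $d(x,Tx)\le u$, then
\[
2D_A(x)\le\E\,\chi_r(u|H|)^2+C\,(r+u\sqrt V)^2\,V^{-1/6},
\]
where $C$ depends only on $W$.
\end{Proposition}
\begin{proof}
Below, $C$ denotes various constants depending only on $W$. Write
$A=A_n\circ\cdots\circ A_1$. Every subscheme $B$ of $A$ has the form
$\widetilde B\circ A_{j-1}\circ\cdots\circ A_1$, where $\widetilde B$ is a subscheme
of $A_j$ and so has width at most $W$. Hence the mean changes by at most $W$ from a
vertex to a child. Also, a nonnegative random variable confined to an interval of
length $W$ has variance at most $W$ times its mean. Summing over the independent
factors gives
\begin{equation}\label{eq:varmean}
\sigma_B^2\le W\mu_B .
\end{equation}

Put $K=V^{2/3}$ and $r_j=d(T^jx,v)$. Let $k$ minimize $r_j+rj/K$ over the integers
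$j\ge0$. Then $k\le K$, and $r_k-r_j\le r(j-k)/K$ for $j\ge k$. Since $\{r_j\}$ is
nonincreasing, Proposition \ref{pr:chord} gives
\begin{equation}\label{eq:late}
d(T^ix,T^jx)\le\chi_r(u|i-j|)+\frac{r(\max\{i,j\}-k)}{K}+2u
\quad\text{for all }i,j\ge k .
\end{equation}
If $\mu_A\le k+W$, then \eqref{eq:varmean} and Lemma \ref{lem:chernoff}(ii) with
$z=x$ give $D_A(x)\le Cu^2K$, which suffices. So assume $\mu_A>k+W$.

Start from the pair $(B,B')=(A,A)$, and repeat the following move as long as both
means exceed $k+W$. If $B$ is an average, replace it by a random child, with the
probabilities used to define $N_B$. Otherwise, if $B'$ is an average, do the same to
$B'$. Otherwise both begin with $T$, and we delete this $T$ from both. The process
stops after boundedly many moves, and it has two properties.

First, by \eqref{eq:cat} and nonexpansivity, no move decreases the expectation of
$d^2(Bx,B'x)+D_B(x)+D_{B'}(x)$. Writing $(B,B')$ for the final pair from now on, we
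obtain
\begin{equation}\label{eq:submart}
2D_A(x)\le\E\bigl[d^2(Bx,B'x)+D_B(x)+D_{B'}(x)\bigr].
\end{equation}
Second, sample $N_B$ and $N_{B'}$ independently, given the pair. No move changes the
unconditional law of their difference. So we may take $H=N_B-N_{B'}$.

Put $\Delta=|\mu_B-\mu_{B'}|$. Then $\E\Delta\le\E|H|\le\sqrt{2V}$, and both means
lie in $[k,k+W+\Delta]$. By \eqref{eq:varmean}, the quantity
$S=1+\max\{\sigma_B,\sigma_{B'}\}$ satisfies $\E S^2\le CK$. Let
$i=\lceil\mu_B\rceil$ and $j=\lceil\mu_{B'}\rceil$. By Lemma \ref{lem:chernoff}(ii),
each of
\[
d(Bx,T^ix),\qquad d(B'x,T^jx),\qquad \sqrt{D_B(x)},\qquad \sqrt{D_{B'}(x)}
\]
is at most $uS$. Moreover,
$|i-j|\le|H|+1+|N_B-\mu_B|+|N_{B'}-\mu_{B'}|$. Therefore \eqref{eq:late} gives
$d(Bx,B'x)\le\chi_r(u|H|)+\xi$, where
\[
\xi=u\bigl(2S+3+|N_B-\mu_B|+|N_{B'}-\mu_{B'}|\bigr)+\frac{r(\Delta+W+1)}K,
\qquad
\E\xi\le C\Bigl(u\sqrt K+\frac{r\sqrt V}K\Bigr).
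\]
Both $d(Bx,B'x)$ and $\chi_r(u|H|)$ are at most $2r$, the former by Lemma
\ref{lem:chernoff}(iii). Hence $d^2(Bx,B'x)\le\chi_r(u|H|)^2+4r\xi$, and
\eqref{eq:submart} yields
\[
2D_A(x)\le\E\,\chi_r(u|H|)^2+C\bigl(ru\sqrt K+r^2\sqrt V/K+u^2K\bigr).
\]
Substituting $K=V^{2/3}$ completes the proof.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
Assume (C1) or (C2), and let $\varepsilon>0$. There is $V_*$ such that
\[
\frac{1-\varepsilon}{\sqrt{eV_n}}\le\WR_n\le\frac{1+\varepsilon}{\sqrt{eV_n}}
\quad\text{whenever }V_n\ge V_* .
\]
Under (C1), $V_*$ depends only on $\varepsilon$. Under (C2), it depends only on
$\varepsilon$, $a$, $b$ and the shape.
\end{Theorem}
\begin{proof}
The widths are bounded by a fixed $W$, so the lower bound follows from Theorem
\ref{thm:lower}. Suppose that the upper bound fails. Then there are $c_0>1/e$ and a
sequence of finite runs, each with its own space, operator, parameters and length
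$n$, such that
\[
d(x_1,v)\le1,\qquad V:=V_n\to\infty,\qquad Vu_i^2\ge c_0\ \text{ for all }i\le n+1 .
\]
All limits below are taken along this sequence.

\emph{Step 1: a limiting profile.} Put $t_i=V_{i-1}/V$, where $V_0=0$. Let
$\widehat\rho$ be the piecewise linear function on $[0,1]$ with
$\widehat\rho(t_i)=1-\sum_{j<i}D_j$. It is nonincreasing, and Lemma
\ref{lem:chernoff}(iii) gives $d^2(x_i,v)\le\widehat\rho(t_i)\le1$. By Helly's
selection theorem, we may assume that $\widehat\rho$ converges pointwise to a
nonincreasing function $\rho\colon[0,1]\to[0,1]$. The mesh of the partition
$\{t_i\}$ is at most $W^2/V$, which tends to $0$.

Let $\rho$ be differentiable at $t\in(0,1)$, and put $c=-\rho'(t)$. Applying
\eqref{eq:block} to the steps lying within $[t,t+\delta]$, we get
\[
\limsup\ V\min_{t_i\in[t,t+\delta]}u_i^2\le\frac{\rho(t)-\rho(t+\delta)}\delta .
\]
Letting $\delta\to0$ slowly, we find in each run an index $i$ such that $t_i\to t$
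and $\limsup Vu_i^2\le c$. In particular,
\begin{equation}\label{eq:slope}
-\rho'(t)\ge c_0\quad\text{for almost every }t .
\end{equation}
Thus $\rho$ is strictly decreasing, and it is positive on $[0,1)$.

\emph{Step 2: comparison with the circle.} Keep $t$, $c$ and $i$ as above, and let
$0<\tau<1-t$. Let $j$ be the first index with $t_j\ge t+\tau$. We apply Proposition
\ref{pr:circle} with
\[
A=A_{j-1}\circ\cdots\circ A_i,\qquad x=x_i,\qquad r^2=\widehat\rho(t_i),\qquad
u=\max\{u_i,\sqrt{c/V}\}.
\]
Here $\sigma_A^2/V\to\tau$ and $Vu^2\to c$. Also $r^2\to\rho(t)$, by monotonicity
and the continuity of $\rho$ at $t$. So the error term in the proposition tends
to $0$.

The variable $H$ is a sum of independent symmetric variables bounded by $W$, and its
variance $2\sigma_A^2$ tends to infinity. By Lindeberg's theorem, $uH/r$ converges
in law to $\sqrt{2s}\,Z$, where $Z$ is standard normal and $s=c\tau/\rho(t)$. Since
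$D_A(x_i)\ge\widehat\rho(t_i)-\widehat\rho(t+\tau)$, we conclude that
\[
\rho(t)-\rho(t+\tau)\le\rho(t)\,\E\Bigl[1-\cos\min\{\sqrt{2s}\,|Z|,\pi\}\Bigr].
\]
The polynomials $\theta^2/2$ and $\theta^2/2-\theta^4/24+\theta^6/720$ are
increasing on $[0,\infty)$ and dominate $1-\cos\theta$. Hence they dominate
$1-\cos\min\{\theta,\pi\}$. Using $\E Z^4=3$ and $\E Z^6=15$, we obtain
\begin{equation}\label{eq:two}
\frac{\rho(t+\tau)}{\rho(t)}\ge1-s
\qquad\text{and}\qquad
\frac{\rho(t+\tau)}{\rho(t)}\ge1-s+\frac{s^2}2-\frac{s^3}6\ge e^{-s}-\frac{s^4}{24}.
\end{equation}

\emph{Step 3: $\rho$ is convex.} Fix $t_*\in(0,1)$ and put
$g(t)=\rho(t)-\rho(t_*)>0$ for $t<t_*$. The first inequality in \eqref{eq:two} says
that $(-\log g)'(t)\ge1/(t_*-t)$ almost everywhere. The function $-\log g$ is
nondecreasing, so its increments dominate the integrals of its derivative. It follows
that $g(t)/(t_*-t)$ is nonincreasing. As $t_*$ is arbitrary, $\rho$ is convex on
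$(0,1)$. In particular, $L=-\log\rho$ is locally Lipschitz there.

\emph{Step 4: $L$ is concave.} In \eqref{eq:two} we have $s=\tau L'(t)$. Put
$y=L(t+\tau)-L(t)$. We claim that
\begin{equation}\label{eq:y}
y-\tau L'(t)\le y^4 .
\end{equation}
This is clear if $y\le s$ or $y\ge1$. Otherwise the second inequality in
\eqref{eq:two} gives $(y-s)/e\le e^{-s}-e^{-y}\le y^4/24$, which proves the claim.

Let $J\subset(0,1)$ be a compact interval, and let $\Lambda$ be a Lipschitz constant
of $L$ on $J$. For $t<t_*$ in $J$, put $G(t)=(L(t_*)-L(t))/(t_*-t)$. With
$\tau=t_*-t$, inequality \eqref{eq:y} gives
\[
G'(t)=\frac{y-\tau L'(t)}{\tau^2}\le\Lambda^4\tau^2\quad\text{almost everywhere}.
\]
Integrating over $[t_*-2h,t_*-h]\subset J$, we get
\[
L(t_*-2h)-2L(t_*-h)+L(t_*)=2h\bigl(G(t_*-h)-G(t_*-2h)\bigr)\le8\Lambda^4h^4 .
\]
A second difference with step $h$ is a sum of $k^2$ second differences with step
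$h/k$. It is therefore at most $8\Lambda^4h^4/k^2$ for every $k\in\N$, and so it is
nonpositive. Hence $L$ is concave on $(0,1)$.

Since $L$ is concave and nonnegative, $tL'(t)\le L(t)$ almost everywhere. Therefore
\[
-\rho'(t)=e^{-L(t)}L'(t)\le\frac{L(t)e^{-L(t)}}t\le\frac1{et}
\quad\text{for almost every }t .
\]
For $t$ close to $1$, this contradicts \eqref{eq:slope}.
\end{proof}

\begin{Remark}\label{rem:hyp}
Neither part of (C2) can be omitted. If the shape is not aperiodic, then all its
exponents are congruent modulo some integer $g\ge2$. For the rotation through
$2\pi/g$, every $A_n$ is then a rotation, and $u_n$ is a positive constant when
$x_1\neq0$.

Next, the schemes $A_n=\gamma(\gamma(I,T;\alpha_n),T^2;1/2)$ are aperiodic and have
$\sigma_n^2\ge1/4$. For $Tx=-x$ they give $x_{n+1}=(1-\alpha_n)x_n$. So $u_n$ does
not tend to $0$ if $\sum_n\alpha_n<\infty$ and $x_1\ne0$.
\end{Remark}

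\begin{Remark}
The rotation in Theorem \ref{thm:lower} depends on $n$. Our results are therefore
consistent with the rate $o(V_n^{-1/2})$ proved in \cite{SSG} for each fixed
operator. They also leave room for \eqref{eq:pacc} to be faster than \eqref{eq:mann}
on particular problems.
\end{Remark}

\section{Comparison of Iteration Methods}

In this section all $A_n$ equal one aperiodic scheme $A$. Let $m$ be the number of
evaluations of $T$ per step, that is, the number of distinct subschemes of the form
$TB$. Let $\operatorname{cost}_A(\varepsilon)$ be $m$ times the least $n$ with
$\WR_n\le\varepsilon$.

The factor $T^p$ in \eqref{eq:pacc} shifts $N_A$ by $p$ and leaves its variance
unchanged. To increase the variance, we average the result with the point from which
the step began:
\begin{equation}\label{eq:new}
\begin{cases}
y_n=\gamma(x_n,Tx_n;\alpha),\\
x_{n+1}=\gamma(x_n,T^py_n;1/2)\quad\text{for all }n\in\N .
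\end{cases}
\end{equation}
Here $p\ge1$, and $p=1$ gives an Ishikawa iteration. Table \ref{tab} lists the
variances, computed from \eqref{eq:sums}. Each scheme in it has two consecutive
exponents and is therefore aperiodic.

\begin{table}[ht]
\centering
\caption{Variances of some schemes. The infimum is taken over the weights.}
\label{tab}
\small
\begin{tabular}{lllll}
\toprule
Method & Scheme & $m$ & $\sigma_A^2$ & $\inf m/\sigma_A^2$\\
\midrule
Mann & $\gamma(I,T;\alpha)$ & $1$ & $\alpha(1-\alpha)$ & $4$\\
S-iteration & $\gamma(T,T\gamma(I,T;\beta);\alpha)$ & $2$ &
 $\alpha\beta(1-\alpha\beta)$ & $8$\\
Method \eqref{eq:pacc} & $T^p\gamma(I,T;\alpha)$ & $p+1$ & $\alpha(1-\alpha)$ &
 $4(p+1)$\\
Ishikawa & $\gamma(I,T\gamma(I,T;\beta);\alpha)$ & $2$ &
 $\alpha(1-\alpha)(1+\beta)^2+\alpha\beta(1-\beta)$ & $2$\\
Method \eqref{eq:new} & $\gamma(I,T^p\gamma(I,T;\alpha);\frac12)$ & $p+1$ &
 $\frac14(p+\alpha)^2+\frac12\alpha(1-\alpha)$ & $4/(p+1)$\\
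\bottomrule
\end{tabular}
\end{table}

\begin{Corollary}\label{cor:cost}
For every aperiodic scheme $A$,
\[
\lim_{\varepsilon\to0}\ e\,\varepsilon^2\operatorname{cost}_A(\varepsilon)
=\frac m{\sigma_A^2}\ge\frac4m .
\]
In particular, we have the following:
\begin{itemize}
\item[(i)] For \eqref{eq:pacc} with a constant weight, the limit is $p+1$ times that
of Mann iteration with the same weight.
\item[(ii)] For \eqref{eq:new} with $\alpha=1/2$, the limit is less than $4/p$,
whereas it is at least $4$ for Mann iteration.
\item[(iii)] As $\alpha\to1$, the limit for \eqref{eq:new} tends to $4/(p+1)$. This
is the infimum over all aperiodic schemes with $m=p+1$.
\end{itemize}
\end{Corollary}
\begin{proof}
The limit follows from Theorem \ref{thm:main} with $V_n=n\sigma_A^2$, since $\WR_n$
is nonincreasing. The $T$-vertices on a path are distinct subschemes, so
$0\le N_A\le m$ and $\sigma_A^2\le m^2/4$. The remaining statements follow from
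Table \ref{tab}. For (ii), note that $4\sigma_A^2=p^2+p+3/4$.
\end{proof}

\section{Applications}

Let $\phi$ and $\psi$ be proper, geodesically convex and lower semicontinuous
functions on a Hadamard manifold $\M$. As in \cite{SSG}, assume that
$T=R_{\lambda\phi}R_{\lambda\psi}$ is nonexpansive and has a fixed point $v$. By
Theorem \ref{thm:main}, the $p$-accelerated normal S-Douglas--Rachford method
satisfies
\begin{equation}\label{eq:dr}
d(x_{n+1},Tx_{n+1})\le(1+o(1))\frac{d(x_1,v)}{\sqrt{eV_n}}
\quad\text{as }V_n\to\infty,
\end{equation}
uniformly in $\M$, $\phi$, $\psi$, $\lambda$, $p$ and the weights. The parallel
method is the special case in which $\M$ is a product and $\psi$ is the indicator
function of its diagonal.

The generalized Heron problem asks for a point of a convex set $C$ that minimizes
the sum of the distances to given convex targets. The next example shows that the
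constant in \eqref{eq:dr} cannot be lowered even for this problem.

\begin{Example}\label{ex:heron}
Let $\M=\R^2$. Taking logarithms of the coordinates shows that the manifold
$\R^2_{++}$ used in \cite{SSG} is isometric to $\M$. Let the constraint set $C$ and
the single target $C_1$ be lines through $0$ meeting at the angle $\vartheta$. Denote
the mirror reflections in them by $Q$ and $Q_1$. Put $\phi=d(\cdot,C_1)$ and
$\psi=\iota_C$, and fix any $\lambda>0$. On the disc of radius $\lambda$ about $0$,
the proximal operator of $\lambda\phi$ is the projection onto $C_1$.
\begin{itemize}
\item[(a)] On this disc, $R_{\lambda\phi}R_{\lambda\psi}=Q_1Q$ is a rotation through
$2\vartheta$.
\item[(b)] For the parallel method, put $F(x,y)=\phi(x)+\psi(y)$ and let $\mathbf D$
be the diagonal of $\M^2$. The reflection in $\mathbf D$ exchanges $x$ and $y$. So on
the ball of radius $\lambda$, the operator $R_{\lambda F}R_{\lambda\iota_{\mathbf D}}$
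is the orthogonal map $U(x,y)=(Q_1y,Qx)$. The eigenvalues of $U^2$ are
$e^{\pm2\mathrm i\vartheta}$, and $(x,y)\mapsto(x,-y)$ conjugates $U$ to $-U$. Hence
$e^{\mathrm i\vartheta}$ is an eigenvalue of $U$, and $U$ rotates an invariant plane
through $\vartheta$.
\end{itemize}
Let $V_n\ge1$, and choose $\vartheta$ so that the angle of rotation is $V_n^{-1/2}$.
Start in the rotated plane with $\|x_1\|\le\lambda$. All points computed by the
method stay in the disc of radius $\lambda$ in that plane. Theorem \ref{thm:lower}
gives, in both cases and for every $p$,
\[
d(x_{n+1},Tx_{n+1})\ge\Bigl(1-\frac1{3V_n}\Bigr)^{1/2}\frac{d(x_1,0)}{\sqrt{eV_n}} .
\]
\end{Example}

\section{Conclusion}

The residual bound of \cite{SSG} for the $p$-accelerated normal S-iteration can be
improved asymptotically by exactly the factor $\sqrt e$. No choice of $p$ improves it
further, even on Heron problems. For aperiodic multistep methods with weights bounded
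away from $0$ and $1$, the asymptotic worst case of the best residual depends only on
the accumulated variance. Extra evaluations of the operator improve it only to the
extent that they increase this variance, as they do in \eqref{eq:new}. Our upper bound
uses compactness and gives no explicit value of $V_*$. The exact worst case for a
finite number of steps is not determined here.

\appendix

\section{Proof of Proposition \ref{pr:chord}}\label{ap:chord}

Put $r'=r_j-u$. If $r'\le0$, then $d(T^ix,T^jx)\le r_i+r_j\le r_i-r_j+2u$. So let
$r'>0$.

For points on the sphere of radius $r'$ about $v$, define
$\theta(y,y')=2\arcsin\bigl(d(y,y')/(2r')\bigr)$. We first check that
\[
\theta(y_1,y_3)\le\theta(y_1,y_2)+\theta(y_2,y_3).
\]
We may assume that the right-hand side is less than $\pi$. Place
$\bar y_1,\bar y_2,\bar y_3$, in this order, on the Euclidean circle of radius $r'$
about $0$, with consecutive angles $\theta(y_1,y_2)$ and $\theta(y_2,y_3)$. The chord
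$[\bar y_1,\bar y_3]$ meets the radius $[0,\bar y_2]$ at a point $\bar z$. Let $z$ be
the corresponding point of the geodesic $[v,y_2]$. The CAT(0) inequality gives
\[
d(y_1,y_3)\le d(y_1,z)+d(z,y_3)\le\|\bar y_1-\bar z\|+\|\bar z-\bar y_3\|
=\|\bar y_1-\bar y_3\|,
\]
as required.

Now take a curve of length $\ell$ on the sphere and divide it into $k$ equal parts,
with $k$ large. Its endpoints satisfy $\theta\le2k\arcsin(\ell/(2kr'))$, and this
bound tends to $\ell/r'$. So the endpoints are at distance at most $\chi_{r'}(\ell)$.

The geodesic polygon through $T^ix,\ldots,T^jx$ has length at most $(j-i)u$. Since
$r_i\ge\cdots\ge r_j$, it avoids the open ball of radius $r'$ about $v$. Its
projection onto the closed ball is therefore a curve on the sphere of no greater
length. The projection moves the endpoints by $r_i-r_j+u$ and by $u$. The claim
follows, because $\chi_{r'}\le\chi_r$. \qed

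\section{Proof of Proposition \ref{pr:block}}\label{ap:block}

Assume (C2), and let $m$ now denote the largest exponent of the common shape. For the
schemes $A_n$, the probabilities of visiting the vertices, the coefficients $\kappa$
in \eqref{eq:sums} and the variances $\sigma_n^2$ all lie between two positive
constants.

By aperiodicity, $1$ is a sum of finitely many differences of exponents, say of $q$
of them. Hence every composition of $q$ steps has two consecutive exponents $N$ and
$N+1$.

We first treat a single infinite run, for an operator that need not have a fixed
point. For Mann iteration in normed spaces, convergence of the residual to the minimal
displacement is a theorem of Borwein, Reich and Shafrir \cite{BRS}. The auxiliary
point $z$ below is a device of Kohlberg and Neyman \cite{KN}; see Gaubert and Vigeral
\cite{GV} for its metric form.

\begin{Lemma}\label{lem:disp}
Assume (C2) and put $w=\inf_{y\in X}d(y,Ty)$. Then we have the following:
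\begin{itemize}
\item[(i)] $\sum_{i=1}^nD_i=w^2V_n+o(n)$.
\item[(ii)] $\inf_nu_n=w$.
\end{itemize}
\end{Lemma}
\begin{proof}
Constants $C$ in this proof are independent of $n$ and $i$.

(i) Put $M_n=\sum_{i\le n}\mu_{A_i}\le mn$. Apply Lemma \ref{lem:chernoff} to
$A_n\circ\cdots\circ A_1$, using reference points whose displacement is arbitrarily
close to $w$. This gives
\begin{equation}\label{eq:B1}
\sum_{i\le n}D_i\le w^2V_n+o(n),\qquad d(x_1,x_{n+1})\le wM_n+o(n).
\end{equation}

Fix $n$. By a \emph{node} we mean a point $Bx_i$, where $i\le n$ and $B$ is a
subscheme of $A_i$. For $\beta\in(0,1)$, the contraction principle gives a point
$z=\gamma(x_1,Tz;\beta)$. Then $(1-\beta)d(x_1,Tz)=d(z,Tz)\ge w$. By convexity, every
$y\in X$ satisfies
\begin{align*}
d(Ty,z)&\le d(Ty,Tz)-(1-\beta)\bigl(d(Ty,Tz)-d(Ty,x_1)\bigr)\\
&\le d(y,z)-w+2(1-\beta)d(x_1,Ty).
\end{align*}
Also $d(x_1,z)\ge\beta w/(1-\beta)$. Put $f=d(\cdot,z)$, and choose $\beta$ so close
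to $1$ that $f\ge nw$ at all nodes and
\begin{equation}\label{eq:B2}
f(Ty)\le f(y)-w+1/n\quad\text{for all }y\text{ within distance }nw\text{ of a node}.
\end{equation}

For a subscheme $B$ of $A_i$, define
\[
\delta_i(B)=f(x_i)-f(Bx_i)-(w-1/n)\mu_B .
\]
By \eqref{eq:B2} and the convexity of $f$,
\[
\delta_i(I)=0,\qquad\delta_i(TB)\ge\delta_i(B),\qquad
\delta_i(\gamma(B,B';\alpha))\ge(1-\alpha)\delta_i(B)+\alpha\delta_i(B').
\]
Hence $0\le\delta_i(B)\le C\delta_i(A_i)$. By telescoping and \eqref{eq:B1},
$\sum_{i\le n}\delta_i(A_i)=o(n)$.

Define the \emph{excess} of an averaging vertex $\gamma(B,B';\alpha)$ of $A_i$ to be
\[
d^2(Bx_i,B'x_i)-w^2(\mu_B-\mu_{B'})^2 .
\]
Since $f$ is $1$-Lipschitz,
$d(Bx_i,B'x_i)\ge w|\mu_B-\mu_{B'}|-C(\delta_i(A_i)+1/n)$. So the excess is at least
$-C(\delta_i(A_i)+1/n)$, and the negative parts of all the excesses sum to $o(n)$.

By \eqref{eq:sums}, the sum of the excesses weighted by $\kappa$ equals
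$\sum_{i\le n}D_i-w^2V_n$. By \eqref{eq:B1}, this is at most $o(n)$. Therefore the
absolute values of the excesses sum to $o(n)$. In particular, (i) holds.

(ii) Fix an integer $q'$, to be specified below. By the proof of (i), the first $n$
steps contain a block of $q+q'$ consecutive steps in which all $\delta_i(B)$ and all
excesses are $o(1)$ as $n\to\infty$. We work inside this block, and write
$y\approx y'$ if $d(y,y')=o(1)$. All parameters $s$ below are nonnegative and bounded
independently of $n$.

Let $\Phi_sy$ be the point of $[y,z]$ at distance $\min\{sw,f(y)\}$ from $y$. The map
$\Phi_s$ is the proximal operator of $swf$, so it is nonexpansive, and
$\Phi_s\Phi_{s'}=\Phi_{s+s'}$. If $y$ is a node and $n$ is large, then $\Phi_sy$ is
the projection of $y$ onto the ball $\{f\le f(y)-sw\}$. The projection inequality
therefore gives
\begin{equation}\label{eq:B3}
d(y,y')\le sw+o(1)\ \text{ and }\ f(y')\le f(y)-sw+o(1)
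\quad\Longrightarrow\quad y'\approx\Phi_sy .
\end{equation}

At a vertex $TB$ we have $f(TBx_i)=f(Bx_i)-w+o(1)$. By \eqref{eq:B2}, the hypotheses
of \eqref{eq:B3} hold for $y=TBx_i$ and $y'=T\Phi_sBx_i$. Thus
\begin{equation}\label{eq:B4}
\Phi_sTBx_i\approx T\Phi_sBx_i .
\end{equation}

At a vertex $G=\gamma(B,B';\alpha)$, we may assume by symmetry that
$\Delta=\mu_{B'}-\mu_B\ge0$. Then $d(Bx_i,B'x_i)=w\Delta+o(1)$ and
$f(B'x_i)=f(Bx_i)-w\Delta+o(1)$. By \eqref{eq:B3}, $B'x_i\approx\Phi_\Delta Bx_i$, and
hence $Gx_i\approx\Phi_{\alpha\Delta}Bx_i$. For either child $G'$ of $G$, it follows
that
\begin{equation}\label{eq:B5}
\Phi_sGx_i\approx\Phi_{s+\mu_G-\mu_{G'}}G'x_i,
\quad\text{provided that }s+\mu_G-\mu_{G'}\ge0 .
\end{equation}

Let $A$ be a composition of consecutive steps of the block, beginning at $x_i$.
Consider a path from the root of $A$ to a leaf, and a number $s\ge0$. At a vertex $B$
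reached after passing $j$ $T$-vertices, define the \emph{slack} to be
$s+\mu_A-j-\mu_B$. The slack starts at $s$, is unchanged when a $T$ is passed, and
changes by $\mu_G-\mu_{G'}$ when an average is passed. Suppose that the path contains
$k$ $T$-vertices and that its slack stays nonnegative. Then repeated use of
\eqref{eq:B4} and \eqref{eq:B5} gives
\begin{equation}\label{eq:B6}
\Phi_sAx_i\approx T^k\Phi_{s+\mu_A-k}\,x_i .
\end{equation}

From now on, let $x_i$ be the first iterate of the block, and let $A$ consist of the
first $q$ steps. If $s\ge qm$, then the slack is nonnegative on every path. Apply
\eqref{eq:B6} with $(s,k)$ equal to $(s,N)$ and to $(s+1,N+1)$. We obtain
$T\Phi_sx_{i+q}\approx\Phi_{s+1}x_{i+q}$, and so
\begin{equation}\label{eq:B7}
d(\Phi_sx_{i+q},T\Phi_sx_{i+q})\le w+o(1)\quad\text{if }s\ge qm .
\end{equation}

It remains to transfer \eqref{eq:B7} to an iterate. Every scheme of the given shape
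has positive variance, so some averaging vertex has children with different means.
Walk to such a vertex nearest to the root, and from there always choose a child of
least mean. Along this path the slack never decreases, and its total increase is
positive.

Fix $\varepsilon>0$. The slack on a given path depends continuously on the weights,
which range over a compact set. Hence there is $c>0$, depending only on $\varepsilon$,
$a$, $b$ and the shape, with the following property. Each $A_j$ has a path on which
the slack never falls more than $\varepsilon$ below its initial value, and ends at
least $c$ above it.

Choose $q'$ with $q'c\ge qm$. Concatenate such paths through the last $q'$ steps of
the block, with initial slack $\varepsilon$. By \eqref{eq:B6},
\[
\Phi_\varepsilon x_{i+q+q'}\approx T^k\Phi_sx_{i+q}
\quad\text{for some }k\text{ and some bounded }s\ge qm .
\]
The displacement $y\mapsto d(y,Ty)$ is $2$-Lipschitz and does not increase under $T$.
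So \eqref{eq:B7} gives $u_{i+q+q'}\le w+2\varepsilon w+o(1)$. Letting $n\to\infty$ and
then $\varepsilon\to0$ proves (ii).
\end{proof}

\noindent\textit{Proof of Proposition \ref{pr:block}.}
Suppose that \eqref{eq:block} fails for a sequence of runs with lengths $n\to\infty$.
After rescaling the metrics, we have $\min_{i\le n+1}u_i=1$ and
$\sum_{i\le n}D_i<V_n/(1+\varepsilon)$. Fix $\theta$ with
$1/(1+\varepsilon)<\theta<1$. Below, $C$ is independent of the run.

In each run, put $S_l=\sum_{i\le l}(D_i-\theta\sigma_i^2)$, and let $j$ maximize $S_l$
over $0\le l\le n$. Then
\[
\theta\sum_{j<i\le n}\sigma_i^2\ge S_j-S_n\ge-S_n\to\infty,
\]
so $n-j\to\infty$. Discard the first $j$ steps. The remaining run satisfies
$\sum_{i\le l}D_i\le\theta V_l$ for every $l$ up to its length.

Let $A$ be the composition of its first $q$ steps. Then $D_A(x_1)\le C$. By
\eqref{eq:sums}, the two points averaged at any vertex of $A$ are at distance at most
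$C$. Following a path through $A$, we get $d(Ax_1,T^kx_1)\le C$ for each exponent $k$
of $A$. Hence
\[
u_{q+1}\le d(Ax_1,T^{N+1}x_1)+d(T^Nx_1,Ax_1)\le C .
\]
Discard these $q$ steps too. We now have runs whose lengths tend to infinity and which
satisfy
\begin{equation}\label{eq:B8}
u_1\le C,\qquad u_l\ge1,\qquad\sum_{i\le l}D_i\le\theta V_l+C
\end{equation}
for all $l$ up to their lengths.

Take the ultralimit of the pointed spaces $(X,x_1)$ along a nonprincipal ultrafilter.
It is a Hadamard space. Since $u_1\le C$, the operators induce a nonexpansive self-map
of it. For each fixed step, the weights converge along the ultrafilter to weights in
$[a,b]$. By Lemma \ref{lem:chernoff}(i), the points computed in that step stay at a
bounded distance from $x_1$. Geodesic averages pass to the limit, because geodesics in
the limit space are unique.

We thus obtain an infinite run that satisfies (C2) and \eqref{eq:B8} for all $l$.
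Lemma \ref{lem:disp}(ii) gives $w\ge1$, whereas Lemma \ref{lem:disp}(i) gives
$w^2\le\theta<1$. This is a contradiction. \qed

\end{document}
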